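\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\tx}{\widetilde{\mathbf{x}}}
\newcommand{\tf}{\widetilde{f}}
\newcommand{\zb}{\bar{\mathbf{z}}}
\newcommand{\zs}{\mathbf{z}^{\star}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}

\begin{document}
\title{A Short Convergence Proof for Distributed Nonconvex
Optimization Over Time-Varying Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
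\maketitle

\begin{abstract}
We revisit SONATA, the algorithm of Sun, Scutari, and Palomar for
\emph{nonconvex}, nonsmooth, constrained optimization over time-varying
digraphs, and give a short, self-contained proof of its convergence
theorem: the agents reach consensus, their iterates are bounded, and all
limit points are stationary. The proof combines i) one lemma on the
diameter of the agents' variables; ii) one descent inequality; and iii) a
trapping argument at a limit point. It needs neither a Lyapunov function
for the network errors nor any property of the best-response map.
Vanishing, small constant, and agent-dependent step-sizes are treated at
once, and gradients need not be bounded. We also show that a smallness
condition on the step-size, left implicit in the original statement,
cannot be omitted.
\end{abstract}

\section{Introduction}
Many estimation, learning, and control tasks are carried out by agents
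that hold private data and talk only to their neighbors. A common model
for such tasks is
\begin{equation}\label{eq:P}
\min_{\bx\in\K}\;U(\bx)\triangleq F(\bx)+G(\bx),\qquad
F(\bx)\triangleq\sum_{i=1}^{I}f_i(\bx),
\end{equation}
where the smooth, possibly nonconvex cost $f_i$ is known to agent $i$
alone, while the convex regularizer $G$ and the convex set $\K$ are known
to all. Sun, Scutari, and Palomar \cite{SSP} proposed SONATA to solve
\eqref{eq:P} when the links are \emph{directed} and \emph{change with
time}. Their main result \cite[Th.~1]{SSP} asserts consensus, boundedness,
and stationarity of all limit points; its proof is deferred to a technical
report. The purpose of this paper is to prove that result by a short
argument from first principles.

The published proofs that we know in this generality are those of Scutari
and Sun \cite{SS19,SS18}. They establish geometric decay estimates for a
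perturbed push-sum protocol, merge the objective and two network errors
into a Lyapunov-like function over windows of iterations, and reach
stationarity through the regularity of a best-response map. Other analyses
address different settings. Those in \cite{NEXT,Block} assume bounded
gradients, with doubly stochastic weights and a fixed underlying digraph,
respectively. The asynchronous methods of \cite{TSS18,TSS19} run over a
fixed digraph, with a smooth unconstrained objective in \cite{TSS18} and a
constant step-size in \cite{TSS19}. The concise proof in
\cite[Sec.~3]{CCS} concerns constant proximal-gradient steps over a fixed,
well-connected undirected graph. The recent one-step analysis \cite{Alg}
handles time-varying graphs, but for smooth convex problems and doubly
stochastic weights.

Our proof covers the whole setting of \cite{SSP} and rests on three
choices. i) Disagreement is measured by the \emph{diameter} of the agents'
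variables, which no averaging step can increase. ii) The network errors
are bounded only in the sum-of-squares sense, by the steps that cause
them, so they never enter a Lyapunov function. iii) Stationarity is proved
one limit point at a time, along a well-chosen subsequence, so the
best-response map is never introduced. Beyond elementary calculus and
convexity, no external result is used. The origins of these tools are
recorded in Sec.~\ref{sec:connection}.

One correction is needed. As printed, \cite[Th.~1]{SSP} asks only that the
step-sizes lie in $(0,1]$ and have a divergent sum, and in this literal
form it is false (Sec.~\ref{sec:discussion}). The discussion in
\cite[Sec.~II-C]{SSP} shows that the step-sizes are meant to tend to zero.
We prove the theorem under the weaker requirement that they eventually
stay below an explicit threshold.

Section~\ref{sec:main} recalls the algorithm, outlines the argument, and
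states the theorem. Section~\ref{sec:proof} contains the entire proof.
Section~\ref{sec:variants} treats a variant of the algorithm and compares
the proof with earlier ones, and Section~\ref{sec:conclusion} concludes.

\section{Algorithm and Main Result}\label{sec:main}
We work under the hypotheses of \cite{SSP}, except that $\nabla F$ and the
subgradients of $G$ are not required to be bounded.

\head{Assumption A (On the problem).}
\begin{itemize}
\item[] \textbf{(A1)} $\K\subseteq\mathbb{R}^m$ is nonempty, closed, and
convex;
\item[] \textbf{(A2)} every $f_i$ is $C^1$ on a neighborhood of $\K$, and
$\nabla f_i$ is $L$-Lipschitz on $\K$, with $L>0$;
\item[] \textbf{(A3)} $G:\mathbb{R}^m\to\mathbb{R}$ is convex (hence
continuous);
\item[] \textbf{(A4)} $U(\bx)\to+\infty$ as $\|\bx\|\to\infty$ in $\K$.
\end{itemize}
A point $\zs\in\K$ is a \emph{stationary solution} of \eqref{eq:P} if
\begin{equation}\label{eq:stat}
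\nabla F(\zs)^T(\bu-\zs)+G(\bu)-G(\zs)\ge0\qquad\forall\,\bu\in\K.
\end{equation}
Equivalently, some $\boldsymbol{\xi}\in\partial G(\zs)$ satisfies
$(\nabla F(\zs)+\boldsymbol{\xi})^T(\bu-\zs)\ge0$ for all $\bu\in\K$.

\head{On the network.} In slot $n=0,1,\dots$, agent $j$ can transmit to
agent $i$ if $(j,i)$ belongs to the edge set $\mathcal{E}[n]$.

\head{Assumption B (On the connectivity).} For some integer $B\ge1$ and
every $k\ge0$, the edges present during the block of slots
$\{kB,\dots,(k+1)B-1\}$ form a strongly connected digraph on
$\{1,\dots,I\}$.

\smallskip
The algorithm is specified by differentiable surrogates
$\tf_i(\cdot\,;\bx)$ of $f_i$ and by weight matrices
$\bA[n]=(a_{ij}[n])$. We write $\nabla\tf_i$ for the gradient in the first
argument.

\head{Assumption C (On the surrogates).} There are $\tau,\widetilde L>0$
such that, for all $i$ and $\bx\in\K$:
\begin{itemize}
\item[] \textbf{(C1)} $\nabla\tf_i(\bx;\bx)=\nabla f_i(\bx)$;
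\item[] \textbf{(C2)} $\tf_i(\cdot\,;\bx)$ is $\tau$-strongly convex on
$\K$;
\item[] \textbf{(C3)} $\nabla\tf_i(\bx;\cdot)$ is $\widetilde L$-Lipschitz
on $\K$.
\end{itemize}

\head{Assumption D (On the weights).} There is $\kappa\in(0,1]$ such that
$a_{ij}[n]\ge\kappa$ if $i=j$ or $(j,i)\in\mathcal{E}[n]$. All other
entries of $\bA[n]$ are zero, and each column sums to one.

\head{The algorithm.} SONATA starts from $\bx_i[0]\in\K$, $\phi_i[0]=1$,
and $\by_i[0]=\nabla f_i(\bx_i[0])$. In slot $n$, agent $i$ takes a local
step with step-size $\alpha_i[n]\in[0,1]$,
\begin{align}
\tx_i[n]&=\argmin_{\bu\in\K}\;\tf_i(\bu;\bx_i[n])
 +\big(I\by_i[n]-\nabla f_i(\bx_i[n])\big)^T(\bu-\bx_i[n])+G(\bu),
 \label{eq:sub}\\
\bd_i[n]&=\tx_i[n]-\bx_i[n],\qquad
\bv_i[n]=\bx_i[n]+\alpha_i[n]\,\bd_i[n],\label{eq:v}
\end{align}
and then averages what it receives:
\begin{align}
\phi_i[n+1]&=\sum_j a_{ij}[n]\phi_j[n],\qquad
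w_{ij}[n]=\frac{a_{ij}[n]\phi_j[n]}{\phi_i[n+1]},\label{eq:phi}\\
\bx_i[n+1]&=\sum_j w_{ij}[n]\,\bv_j[n],\label{eq:x}\\
\by_i[n+1]&=\sum_j w_{ij}[n]\,\by_j[n]
 +\frac{\nabla f_i(\bx_i[n+1])-\nabla f_i(\bx_i[n])}{\phi_i[n+1]}.
 \label{eq:y}
\end{align}
When all agents use the same step-size, this is Algorithm~1 of \cite{SSP}.
We set
\[
p_i[n]\triangleq\phi_i[n]/I,\qquad
\zb[n]\triangleq\sum_i p_i[n]\,\bx_i[n],\qquad
\alpha[n]\triangleq\max_i\alpha_i[n].
\]

\subsection{The proof at a glance}
The argument follows three scalars, namely the largest step, the progress,
and the gradient error:
\begin{equation}\label{eq:sqe}
s[n]\triangleq\max_i\alpha_i[n]\|\bd_i[n]\|,\qquad
q[n]\triangleq\sum_i\alpha_i[n]\|\bd_i[n]\|^2,\qquad
e[n]\triangleq\max_i\|I\by_i[n]-\nabla F(\zb[n])\|.
\end{equation}
\head{Step 1: Errors are bounded by steps.} Averaging removes disagreement
and only the local steps renew it. As a result, $\sum e^2$ is at most a
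constant plus a multiple of $\sum s^2$.

\head{Step 2: Descent.} Each iteration gains a multiple of $q$ and loses
terms of order $es+s^2$. Since $s^2\le\alpha q$, the total gain dominates
for small step-sizes, and $\sum q<\infty$.

\head{Step 3: Trapping.} If all $\|\bd_i\|$ stayed away from zero near a
limit point, both $s$ and $\alpha$ would be at most a multiple of $q$
there. The iterates would eventually be unable to leave, and $\sum\alpha$
would be finite.

\subsection{Convergence of SONATA}
\begin{theorem}\label{thm}
Let Assumptions A--D hold, and put $M\triangleq IB\kappa^{-IB}$. Suppose
that the step-sizes $\alpha_i[n]\in[0,1]$ satisfy
\begin{equation}\label{eq:step}
\sum_{n=0}^{\infty}\alpha[n]=\infty,\qquad
\limsup_{n\to\infty}\alpha[n]<\bar\alpha\triangleq\frac{\tau}{9LM^4}.
\end{equation}
Then the iterates \eqref{eq:sub}--\eqref{eq:y} have the following
properties.

\noindent(1) \emph{[\texttt{convergence}]}: the sequence $(\zb[n])_n$ is
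bounded, and all its limit points are stationary solutions of
\eqref{eq:P};

\noindent(2) \emph{[\texttt{consensus}]}:
$\lim_{n\to\infty}\|\bx_i[n]-\zb[n]\|=0$ for every agent $i$.
\end{theorem}

\begin{remark}[On the scope of the theorem]
Every vanishing step-size sequence with divergent sum satisfies
\eqref{eq:step}, whether or not it is monotone or square summable. This
gives \cite[Th.~1]{SSP} in its intended form. Constant step-sizes
$\alpha_i\in(0,1]$ below $\bar\alpha$ also qualify, however much they
differ among the agents, and no gradient bound is assumed. Thus both
extensions announced in \cite[Remark~1]{SSP} are included.
\end{remark}

\subsection{Discussion on Theorem 1}\label{sec:discussion}
\head{On the need for a threshold.} Fix any constant step-size
$\alpha\in(0,1]$. Take the complete graph with $a_{ij}[n]=1/I$, and let
\[
\K=[-1,1],\qquad G=0,\qquad f_i(x)=x^2/\alpha,\qquad
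\tf_i(u;x)=f_i(x)+f_i'(x)(u-x)+\tfrac{I}{2}(u-x)^2.
\]
All the assumptions of \cite{SSP} hold, including the gradient bounds.
Starting from $x_i[0]=\alpha/2$, induction gives $y_i[n]=(-1)^n$,
$d_i[n]=-(-1)^n$, and $x_i[n]=(-1)^n\alpha/2$. The limit points are
$\pm\alpha/2$, but the only stationary solution is $0$. Hence the second
condition in \eqref{eq:step} cannot be dropped. Since $\alpha=2\tau/(IL)$
in this example, the factor $\tau/L$ in $\bar\alpha$ is also unavoidable.
We have not optimized the dependence on the network.

\section{Proof of Theorem 1}\label{sec:proof}
\subsection{Preliminaries: averaging and the diameter}
By Assumption D and \eqref{eq:phi}, $\bp[n]=(p_i[n])_i$ is a positive
probability vector, $\bW[n]=(w_{ij}[n])$ is row stochastic, and
\begin{equation}\label{eq:inv}
\sum_i p_i[n+1]\,w_{ij}[n]=p_j[n].
\end{equation}
In particular, $\bv_i[n]$, $\bx_i[n]$, and $\zb[n]$ remain in $\K$.
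Averaging \eqref{eq:x} and \eqref{eq:y} with the weights $p_i[n+1]$, and
using induction for the second identity, we get
\begin{equation}\label{eq:avg}
\zb[n+1]-\zb[n]=\sum_i p_i[n]\alpha_i[n]\bd_i[n],\qquad
\sum_i\phi_i[n]\by_i[n]=\sum_i\nabla f_i(\bx_i[n]).
\end{equation}
Thus $\|\zb[n+1]-\zb[n]\|\le s[n]$.

For a tuple $\bu=(\bu_1,\dots,\bu_I)$ of vectors, let
$D(\bu)\triangleq\max_{i,j}\|\bu_i-\bu_j\|$. This seminorm is the diameter
of the convex hull of the $\bu_i$. Matrices act on tuples by
$(\mathbf{R}\bu)_i=\sum_jR_{ij}\bu_j$. If $\mathbf{R}$ is nonnegative and
all its rows sum to $\rho$, then every $(\mathbf{R}\bu)_i$ lies in $\rho$
times that hull, so
\begin{equation}\label{eq:hull}
D(\mathbf{R}\bu)\le\rho\,D(\bu).
\end{equation}
For a scalar sequence $a$, write
$\|a\|_N\triangleq(\sum_{n=0}^{N}a[n]^2)^{1/2}$. Note that $1\le I\le M$.

\begin{lemma}\label{lem}
We have $p_i[n]\ge1/M$ for all $i$ and $n$. Moreover, if two sequences of
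tuples satisfy $\bu[n+1]=\bW[n]\bu[n]+\br[n]$ for $n\ge0$, then
\[
\|D(\bu)\|_N\le M\big(D(\bu[0])+\|D(\br)\|_N\big)\qquad\forall\,N\ge0.
\]
\end{lemma}

\begin{proof}
Let $T=IB$ and $\delta=\kappa^T$, so that $M=T/\delta$. Fix $n$ and $j$.
As $t$ grows, the support of the $j$th column of $\bA[t]\cdots\bA[n]$
contains $j$ and never shrinks, since the diagonals are positive. Until it
contains all agents, it gains one in each complete block of Assumption~B.
Any $T$ consecutive slots contain $I-1$ complete blocks. Hence all entries
of $\mathbf{P}=\bA[n+T-1]\cdots\bA[n]$ are positive, and so at least
$\kappa^T=\delta$. From $\bp[n+T]=\mathbf{P}\bp[n]$ we get
$p_i[n+T]\ge\delta$, while $p_i[n]\ge\kappa^n/I$ for $n<T$. Both bounds
are at least $1/M$.

By \eqref{eq:phi}, the product $\mathbf{Q}=\bW[n+T-1]\cdots\bW[n]$
telescopes:
\[
Q_{ij}=P_{ij}\,p_j[n]/p_i[n+T]\ge\delta\,p_j[n].
\]
Subtracting $\delta\bp[n]^T$ from every row of $\mathbf{Q}$ leaves a
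nonnegative matrix with row sums $1-\delta$, and translates all the points
$(\mathbf{Q}\bu)_i$ by the same vector. By \eqref{eq:hull}, $\mathbf{Q}$
therefore multiplies diameters by at most $1-\delta$, and no $\bW[t]$
increases them. Unrolling the recursion $T$ times gives
\[
D(\bu[n])\le(1-\delta)\,D(\bu[n-T])+\sum_{k=1}^{T}D(\br[n-k]).
\]
This also holds for $0\le n<T$, by unrolling down to time $0$, if we set
$\br[-1]=\bu[0]$ and let all other terms with negative index be zero. The
triangle inequality for $\|\cdot\|_N$ now yields
$\|D(\bu)\|_N\le(1-\delta)\|D(\bu)\|_N+T\big(D(\bu[0])+\|D(\br)\|_N\big)$,
which is the claim.
\end{proof}

\subsection{The three steps}
Below, an omitted time index is $n$, and $c_1,c_2,\dots$ are finite
constants that may depend on the trajectory but not on $N$.

\head{Step 1: Errors are bounded by steps.} The recursion \eqref{eq:x} has
the form of Lemma~\ref{lem} with $\br=\bW(\bv-\bx)$, and $D(\br)\le2s$.
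Therefore
\begin{equation}\label{eq:Dx}
\|D(\bx)\|_N\le2M\|s\|_N+c_1.
\end{equation}
Next, $\|\bx_i[n+1]-\bx_i\|\le\max_j\|\bv_j-\bx_i\|\le D(\bx)+s$ and
$\phi_i[n+1]\ge I/M$. So \eqref{eq:y} has the same form with
$D(\br)\le(2LM/I)(D(\bx)+s)$, and Lemma~\ref{lem} with \eqref{eq:Dx} gives
\[
I\,\|D(\by)\|_N\le2LM^2(2M+1)\|s\|_N+c_2\le6LM^3\|s\|_N+c_2.
\]
By \eqref{eq:avg} and $\sum_j\phi_j=I$,
\[
I\by_i-\nabla F(\zb)=\sum_j\phi_j(\by_i-\by_j)
 +\sum_j\big(\nabla f_j(\bx_j)-\nabla f_j(\zb)\big).
\]
Since $\|\bx_j-\zb\|\le D(\bx)$, we obtain $e\le I\,D(\by)+IL\,D(\bx)$,
and hence
\begin{equation}\label{eq:e}
\|e\|_N\le8LM^3\|s\|_N+c_3.
\end{equation}

\head{Step 2: Descent.} Put
$\bh_i\triangleq\nabla\tf_i(\tx_i;\bx_i)-\nabla f_i(\bx_i)$. The
optimality condition of the convex problem \eqref{eq:sub} is
\begin{equation}\label{eq:vi}
(I\by_i+\bh_i)^T(\bu-\tx_i)+G(\bu)-G(\tx_i)\ge0\qquad\forall\,\bu\in\K.
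\end{equation}
By C1 and C2, $\bh_i^T\bd_i\ge\tau\|\bd_i\|^2$. Taking $\bu=\bx_i$ in
\eqref{eq:vi} and using the definition of $e$, we find
\begin{equation}\label{eq:dir}
\nabla F(\zb)^T\bd_i+G(\tx_i)-G(\bx_i)\le-\tau\|\bd_i\|^2+e\,\|\bd_i\|.
\end{equation}
Let $V[n]\triangleq F(\zb[n])+\sum_ip_i[n]\,G(\bx_i[n])$. Convexity of $G$
gives $V\ge U(\zb)$ and, together with \eqref{eq:inv},
\begin{equation}\label{eq:G}
\sum_ip_i[n+1]\,G(\bx_i[n+1])\le\sum_ip_i\,G(\bv_i)
\le\sum_ip_i\,G(\bx_i)+\sum_ip_i\alpha_i\big(G(\tx_i)-G(\bx_i)\big).
\end{equation}
As $\nabla F$ is $IL$-Lipschitz on $\K$, \eqref{eq:avg} gives
\begin{equation}\label{eq:F}
F(\zb[n+1])\le F(\zb)+\sum_ip_i\alpha_i\nabla F(\zb)^T\bd_i
 +\frac{IL}{2}s^2.
\end{equation}
Add \eqref{eq:G} and \eqref{eq:F}, and apply \eqref{eq:dir} and
$p_i\ge1/M$:
\begin{equation}\label{eq:descent}
V[n+1]+\frac{\tau}{M}\,q[n]\le V[n]+e[n]s[n]+\frac{IL}{2}s[n]^2.
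\end{equation}
Summing over $n\le N$, we deduce from the Cauchy--Schwarz inequality and
\eqref{eq:e} that
\[
U(\zb[N+1])+\frac{\tau}{M}\sum_{n=0}^Nq[n]
\le V[0]+c_3\|s\|_N+\frac{17}{2}LM^3\|s\|_N^2
\le9LM^3\|s\|_N^2+c_4.
\]
Here $9LM^3=\tau/(M\bar\alpha)$. By \eqref{eq:step}, there is $\theta<1$
such that $s^2\le\alpha q\le\theta\bar\alpha q$ for all but finitely many
$n$. Consequently,
\[
U(\zb[N+1])+(1-\theta)\frac{\tau}{M}\sum_{n=0}^Nq[n]\le c_5
\qquad\forall\,N\ge0.
\]
Being continuous and coercive, $U$ has bounded sublevel sets in $\K$ and
is bounded below on $\K$. Thus $(\zb[n])_n$ is bounded and
$\sum_nq[n]<\infty$. Since $s^2\le q$, \eqref{eq:Dx} and \eqref{eq:e} show
that $D(\bx)$ and $e$ are square summable, so
\begin{equation}\label{eq:vanish}
D(\bx[n])\to0,\qquad e[n]\to0.
\end{equation}
This proves statement (2) and the boundedness in statement (1).

\head{Step 3: Trapping.} Let $\zs\in\K$ be a limit point of $(\zb[n])_n$.
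We claim that, for every $\varepsilon>0$, infinitely many $n$ satisfy both
$\|\zb[n]-\zs\|\le\varepsilon$ and $\min_i\|\bd_i[n]\|\le\varepsilon$. If
this fails for some $\varepsilon$, then by \eqref{eq:sqe} there is $n_0$
such that, for $n\ge n_0$,
\begin{equation}\label{eq:trap}
\|\zb[n]-\zs\|\le\varepsilon\quad\Longrightarrow\quad
\varepsilon\,\alpha[n]\le s[n]\le q[n]/\varepsilon.
\end{equation}
As $\zs$ is a limit point and $q$ is summable, we can choose $n_1\ge n_0$
with
\[
\|\zb[n_1]-\zs\|+\sum_{n\ge n_1}q[n]/\varepsilon\le\varepsilon.
\]
While $\zb[n]$ is within $\varepsilon$ of $\zs$, its next move has length
at most $s[n]\le q[n]/\varepsilon$. By induction, it stays within
$\varepsilon$ of $\zs$ for all $n\ge n_1$. Then \eqref{eq:trap} gives
$\sum_{n\ge n_1}\alpha[n]\le\varepsilon^{-2}\sum_nq[n]<\infty$, contrary
to \eqref{eq:step}. The claim follows.

There are finitely many agents, so the claim provides an agent $i$ and a
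subsequence along which $\zb\to\zs$ and $\bd_i\to\mathbf{0}$. Along this
subsequence, \eqref{eq:vanish} gives $\tx_i\to\zs$ and
$I\by_i\to\nabla F(\zs)$. Also, by C1, C3, and A2,
\[
\|\bh_i\|\le\|\nabla\tf_i(\tx_i;\bx_i)-\nabla\tf_i(\tx_i;\tx_i)\|
 +\|\nabla f_i(\tx_i)-\nabla f_i(\bx_i)\|
 \le(\widetilde L+L)\|\bd_i\|\to0.
\]
Since $G$ is continuous, passing to the limit in \eqref{eq:vi} gives
\eqref{eq:stat}. This completes the proof of Theorem~\ref{thm}.\qed

\section{A Variant and Related Analyses}\label{sec:variants}
\subsection{Combine-then-adapt updates}
The paper \cite{SSP} also considers replacing \eqref{eq:x} with
\begin{equation}\label{eq:cta}
\bx_i[n+1]=\sum_jw_{ij}[n]\,\bx_j[n]+\alpha_i[n]\,\bd_i[n].
\end{equation}
This point may lie outside $\K$, but it is a convex combination of
$\tx_i[n]$ and the $\bx_j[n]$ whenever $\alpha_i[n]\le\kappa/M$, because
$w_{ii}[n]\ge\kappa/M$. Theorem~\ref{thm} holds for \eqref{eq:cta} if, in
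addition, the iterates stay in $\K$ and $\alpha[n]\le\kappa/M$ for all
large $n$. Indeed, Step~1 applies with $\br=\bv-\bx$, and
$\|\bx_i[n+1]-\bx_i\|\le D(\bx)+s$ still holds. For large $n$, convexity
gives
\[
G(\bx_i[n+1])\le\sum_jw_{ij}G(\bx_j)+\alpha_i\big(G(\tx_i)-G(\bx_i)\big).
\]
Hence \eqref{eq:avg}, \eqref{eq:F}, and the outer inequality in
\eqref{eq:G} hold with $p_i[n+1]\alpha_i$ in place of $p_i\alpha_i$. This
yields \eqref{eq:descent} for large $n$. The finitely many remaining terms
are absorbed into the constants, and the rest of the proof is unchanged.

\subsection{Connection with current proofs}\label{sec:connection}
\head{The proofs of Scutari and Sun \cite{SS19,SS18}.} These are the
closest works, and the validity of the theorem with constant step-sizes
and unbounded gradients is due to them. The paper \cite{SS19} also treats
difference-of-convex regularizers, noncoercive objectives, and complexity
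bounds, which are not part of \cite[Th.~1]{SSP} and are not pursued here.
Table~\ref{tab} lists the parts of their approach that
Section~\ref{sec:proof} replaces.

Two differences account for most of the savings. First, the Euclidean
estimate of \cite[Prop.~1]{SS19} carries a prefactor larger than one. It
becomes a contraction only over a second, longer window, which the
Lyapunov-like function must then accommodate. The diameter has no such
prefactor, and windows appear here only inside Lemma~\ref{lem}. Second,
the usual route in successive convex approximation \cite{FSS,NEXT,SS18}
shows that a best-response residual tends to zero along the \emph{whole}
sequence. This requires comparing $\tx_i$ with the exact best response,
proving that the latter is Lipschitz, identifying its fixed points, and
excluding oscillations as in \cite{BT}. Step~3 needs only one subsequence
per limit point, and never compares the solutions of two subproblems.

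\begin{table}[t]
\centering
\caption{Ingredients of the earlier proofs and their replacements}
\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{0.17\textwidth}|p{0.40\textwidth}|p{0.32\textwidth}|}
\hline
Task & Earlier approach \cite{SS19,SS18} & This paper\\\hline
Network errors & Geometric decay of matrix products in Euclidean norm
 & One diameter estimate, proved in full (Lemma~\ref{lem})\\\hline
Descent & Lyapunov-like function over windows, weighting consensus and
 tracking errors & Sum of the one-step inequality
 \eqref{eq:descent}\\\hline
Stationarity & Best-response map, its regularity and fixed points; lower
 and upper limits of the residual & Trapping \eqref{eq:trap}, then a limit
 in \eqref{eq:vi}\\\hline
Step-sizes & Constant and diminishing rules as two cases
 & One condition, \eqref{eq:step}\\\hline
\end{tabular}
\end{table}

\head{On the origin of the tools.} The individual devices have precedents;
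the contribution is their arrangement into a short proof of the full
theorem. Contraction of the diameter is the classical
ergodicity-coefficient argument for Markov chains \cite{Seneta}, and
ergodicity methods were applied to push-sum in \cite{Benezit}. The
positivity of the matrix products and the lower bound on $\phi_i$ are as
in \cite{NO}. Bounding accumulated errors by accumulated steps is the
small-gain idea of \cite{Xu,NOS}, used for nonconvex problems in
\cite{TSS18,TSS19}. Inequality \eqref{eq:dir} is standard
\cite{FSS,SS19}, and potentials that, like $V$, average $G$ over the local
copies appear in \cite{Block,TSS19}. Step~3 adapts the finite-length
trapping argument familiar from \cite{AMA}, here without any
\L{}ojasiewicz inequality. A direct passage to the limit in the local
subproblem is used in \cite{CCS} for constant proximal-gradient steps.

\section{Conclusion}\label{sec:conclusion}
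We have derived the convergence theorem of SONATA from a diameter
estimate, a summed descent inequality, and a trapping argument. The proof
applies to all the problems, surrogates, and time-varying digraphs allowed
in \cite{SSP}, without bounds on the gradients. A single step-size
condition repairs the original statement and covers vanishing, small
constant, and uncoordinated rules together.

\end{document}
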